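\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{EXACT THRESHOLDS FOR TOEPLITZ SPARSE ERROR CORRECTION:\\
NON-GAUSSIAN AND DEPENDENT INPUTS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the identification of $m$ system parameters from $n$
outputs, some of which are replaced by arbitrary values. Xu, Bai and Cho
proved that, for white Gaussian input and fixed $m$, $\ell_1$ minimization
corrects a positive fraction of such outliers; their fraction is below
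$1/(2m-1)$. We remove Gaussianity, independence and the bound on $m$, and
we determine the correctable fraction exactly. The result covers every
i.i.d.\ input with finite nonzero variance and, more generally, every
persistently exciting input satisfying Hannan's short memory condition.
The threshold depends on the law of the input, stays bounded away from
zero as $m$ grows, and is reached with $O(m\log m)$ outputs. The proof
rests on a uniform law of large numbers for all filters of length $m$,
which also gives consistency under observation noise.
\end{abstract}

\section{Introduction}

A finite impulse response system with parameter vector $\x\in\R^m$, driven
by an input $(h_t)$, produces the outputs $H\x$, where
\begin{equation}\label{Top}
H=\begin{bmatrix}
h_{-m+2}&h_{-m+3}&\cdots&h_1\\
h_{-m+3}&h_{-m+4}&\cdots&h_2\\
\vdots&\vdots&&\vdots\\
h_{n-m+1}&h_{n-m+2}&\cdots&h_n
\end{bmatrix}
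\end{equation}
is a Toeplitz matrix up to the order of its columns. What is recorded is
\begin{equation}\label{model}
\y=H\x+\e+\w ,
\end{equation}
where $\w$ is observation noise and $\e$ is a sparse vector of outliers.
The positions and values of the outliers may depend on $H$ and $\x$. The
least absolute deviation estimate $\hat\x$ is a solution of
\begin{equation}\label{lad}
\min_{\x'}\ \|\y-H\x'\|_1 .
\end{equation}
We ask how many outliers (\ref{lad}) can correct.

For matrices with independent Gaussian entries, Cand\`es and Tao \cite{CT}
showed that a constant fraction is correctable. Dwork, McSherry and Talwar
\cite{DMT} found the exact fraction $\rho^*\approx0.239$; see also
\cite{KP}. They also showed that for independent $\pm1$ entries the
fraction is positive but smaller, so the distribution of the entries
matters. The breakdown of (\ref{lad}) for a given design had been studied
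earlier in \cite{HJKP}.

The closest work is that of Xu, Bai and Cho \cite{XBC}. Their main theorem
takes $h_t$ i.i.d.\ $N(0,1)$, fixes $m$, and shows that all patterns of
$\beta n$ outliers are corrected with probability $1-e^{-cn}$. Their
condition on $\beta$ forces $\beta<1/(2m-1)$. The longer version
\cite{XBClong} adds i.i.d.\ $\pm1$ inputs, again for fixed $m$ and with an
unspecified $\beta$ depending on $m$. More recent results on
identification under attack \cite{KL1,KFL,KL2} allow richer dynamics, and
in \cite{KFL} non-Gaussian inputs. There the attacks occur at random
times, so those results do not cover all supports of a given size.

We find the exact threshold for a large class of stationary inputs, with no
moment assumption beyond a finite variance. The input may be discrete,
skewed, coloured or conditionally heteroscedastic. The threshold is a
number $\rho_m$ defined by the law of one row of $H$, and it is attained
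within $\epsilon$ as soon as $n\ge C m\log(2m)$, where $C$ depends on
$\epsilon$ and the input. For every $m$ it equals $0.2390\ldots$ for
centered Gaussian inputs, $0.1866\ldots$ for white Laplace input, and
$p\rho^*$ for white Gaussian input of which only a fraction $p$ reaches
the system.

The difficulty is the growth of $m$. For i.i.d.\ inputs one can split $H$
into $m$ families of independent rows, but this needs $n$ of order $m^2$.
The chaos estimates used for random convolutions in compressed sensing
\cite{KMR} control quadratic quantities, while the threshold depends on the
whole distribution of the entries of $Hz$. Uniform control of that
distribution is known for independent rows \cite{BM}, and uniform $\ell_1$
concentration is known for circulant constructions with additional
randomization \cite{DMS}. Here there is no additional randomness, the law
of an entry of $Hz$ changes with the direction of $z$, and the Fourier
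coefficients of the input are dependent. We overcome this by coupling
different frequency groups of $z$ to different copies of the input.

Section \ref{sec:outliers} states and proves the threshold theorem.
Section \ref{sec:noise} adds observation noise. Section \ref{sec:num}
evaluates the threshold in examples and discusses the hypotheses.

\section{With Outliers Only}\label{sec:outliers}

We consider stationary inputs of the form
\begin{equation}\label{shift}
h_t=G(g_t,g_{t-1},\ldots),\qquad \E h_0^2<\infty,
\end{equation}
where $G$ is measurable and the $g_t$ are i.i.d.\ random vectors. Every
random vector has the law of a measurable function of one Gaussian
variable, so in proofs we take $g_t\sim N(0,1)$. Put
$\mathcal F_t=\sigma(g_s:s\le t)$ and
$\Pi_tV=\E[V|\mathcal F_t]-\E[V|\mathcal F_{t-1}]$. The input has
\emph{short memory} if
\begin{equation}\label{hannan}
\Theta(h)=\sum_{l\ge0}\|\Pi_{-l}h_0\|_{L^2}<\infty .
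\end{equation}
This is Hannan's condition \cite{Hannan}; see also \cite{Wu}. Every entry
of $Hz$ has the law of $X_z=\sum_{j=1}^m z_jh_j$. We call a short memory
input \emph{admissible} if it is also persistently exciting: for some
$c_0>0$, $\operatorname{Var}X_z\ge c_0\|z\|_2^2$ for all $m$ and
$z\in\R^m$. The following inputs are admissible, directly from the
definitions:
\begin{itemize}
\item every i.i.d.\ sequence $(\xi_t)$ with finite nonzero variance,
whatever its mean;
\item its filtered versions $\sum_{l\ge0}b_l\xi_{t-l}$, if
$\sum|b_l|<\infty$ and the transfer function has no zero on the unit
circle, which includes stable invertible ARMA inputs;
\item every nonzero input (\ref{shift}) with $\E[h_t|\mathcal F_{t-1}]=0$,
which includes GARCH inputs of finite variance.
\end{itemize}

For an integrable variable $X$, let $X^*$ be the decreasing rearrangement
of $|X|$ on $(0,1)$, and put
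\[
\Delta_\beta(X)=\int_\beta^1X^*(s)\,ds-\int_0^\beta X^*(s)\,ds .
\]
This is a convex function of $\beta\in[0,1]$ that goes from $\E|X|$ to
$-\E|X|$. If $\E|X|>0$ it has a unique zero $\rho(X)\in(0,1/2]$. Thus the
largest $\rho(X)$ fraction of the values of $|X|$ carries half of $\E|X|$.
Define
\[
\rho_m=\inf_{z\in\R^m\setminus\{0\}}\rho(X_z).
\]
This is the population form of the breakdown criterion in \cite{HJKP,DMT}.

\begin{theorem}\label{thm:main}
Let the input be admissible and let $\y=H\x+\e$. Then $\inf_m\rho_m>0$.
For every $0<\epsilon\le1/2$ there is a constant $C$, depending only on
$\epsilon$ and the input, such that for all $m\ge1$ and $n\ge Cm\log(2m)$
the following hold with probability at least $1-\epsilon$.
\begin{enumerate}
\item[(i)] For every $\x$ and every $\e$ with
$\|\e\|_0\le(\rho_m-\epsilon)n$, the unique solution of (\ref{lad}) is $\x$.
\item[(ii)] For every $\x$ there is an $\e$ with
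$\|\e\|_0\le(\rho_m+\epsilon)n$ for which $\x$ does not solve (\ref{lad}).
\end{enumerate}
If the input is Gaussian, or is i.i.d.\ with $\E e^{s|h_0|}<\infty$ for
some $s>0$, the probability is at least $1-e^{-c\epsilon^2n/m}$, where
$c>0$ depends only on the input.
\end{theorem}

\noindent\textbf{Remark}: For white Gaussian input and fixed $m$, this
gives the conclusion of \cite[Theorem 2.1]{XBC}, including its exponential
probability, for every $\beta<\rho^*$. It also shows that the conclusion is
false for $\beta>\rho^*$.

\medskip
We derive Theorem \ref{thm:main} from a uniform law of large numbers.

\begin{theorem}\label{thm:ulln}
Let the input be centered and have short memory. For every $\delta>0$ there
is a constant $C$, depending only on $\delta$ and the input, with the
following property. If $n\ge Cm\log(2m)$ and
$F(u)=\frac1n\sum_{i=1}^nf_i(u_i)$ with $1$-Lipschitz functions
$f_i:\R\to\R$, then
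\[
\E\sup_{\|z\|_2\le1}|F(Hz)-\E F(Hz)|\le\delta .
\]
\end{theorem}

Lemmas \ref{lem:l1} and \ref{lem:smooth} reduce Theorem \ref{thm:ulln} to
inputs that are Lipschitz images of a Gaussian vector. Lemma
\ref{lem:code} discretizes the frequency response of $z$ and splits it into
groups of rapidly increasing size. Lemma \ref{lem:couple} is the main step:
it shows that a filter chosen after seeing the input behaves like a fixed
one. Bounding the bias of such a choice by the information it carries is an
idea of Russo and Zou \cite{RZ}, given a multiscale form in \cite{AAV}.
Lemma \ref{lem:margin} then yields Theorem \ref{thm:main}.

Write $W_1,W_2$ for the Wasserstein distances. We use two known facts about
a standard Gaussian vector $g$.
\begin{enumerate}
\item[(G1)] If $\varphi$ is $L$-Lipschitz, then
$\E e^{\lambda(\varphi(g)-\E\varphi(g))}\le e^{\lambda^2L^2/2}$ for all real
$\lambda$ \cite{Ledoux}. Hence, for $J$ such functions,
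$\E\max_j\varphi_j(g)\le\max_j\E\varphi_j(g)+L\sqrt{2\log J}$.
\item[(G2)] For any law $\nu$, the squared $W_2$ distance from $\nu$ to the
law of $g$ is at most twice the relative entropy of $\nu$ with respect to
that law \cite{Tal}.
\end{enumerate}
Suppose $Y$ is defined jointly with $g$ and takes at most $e^J$ values.
Given $Y=y$, the law of $g$ has relative entropy at most $-\log\Prob(Y=y)$.
Apply (G2) to each conditional law and average. On an enlarged probability
space we obtain a standard Gaussian vector $g'$ with
\begin{equation}\label{resample}
g'\text{ independent of }Y,\qquad \E\|g-g'\|_2^2\le2J .
\end{equation}
Finally, put $\hat z(\omega)=\sum_{j=1}^mz_je^{2\pi\mathrm i(j-m)\omega}$.

\begin{lemma}\label{lem:l1}
For a centered short memory input, $\|X_z\|_{L^2}\le\Theta(h)\|z\|_2$. If
$n\ge m\log(2m)$, then with an absolute constant $C$,
\[
\E\sup_{\|z\|_2\le1}\|Hz\|_1\le C\,\Theta(h)\,n .
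\]
\end{lemma}

\begin{proof}
We have $h_t=\sum_{l\ge0}\Pi_{t-l}h_t$ in $L^2$. For fixed $l$, the
sequence $(\Pi_{t-l}h_t)_t$ consists of martingale differences with $L^2$
norm $\|\Pi_{-l}h_0\|_{L^2}$. By the triangle inequality it suffices to
treat martingale differences $d_t$ with $\E d_t^2=\sigma^2$, and to prove
both bounds with $\sigma$ in place of $\Theta$. The first is then
orthogonality. We again write $\mathcal F_t$ for the filtration.

Cut the $n+m-1\le2n$ time indices into $L\le3n/m$ consecutive segments of
length at most $m$. Let $\E_b$ denote expectation given the past before
segment $b$, and put
\[
Q_b=\sum_{t\in b}\big(d_t^2+\E[d_t^2|\mathcal F_{t-1}]\big),\qquad
R_b=Q_b+\E_bQ_b,\qquad
\hat d_b(\omega)=\sum_{t\in b}d_te^{-2\pi\mathrm i\omega t}.
\]
Then $\E\sum_bR_b\le8n\sigma^2$. We read $0/0$ as $0$.

We first recall a self-normalization argument from \cite{PKL,BT}. Let
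$V=\sum_{t\in b}c_td_t$ with constants $c_t\in[-1,1]$. The inequality
$e^{x-x^2/2}\le1+x+x^2/2$ and successive conditioning give
$\E_b\exp(\lambda V-\lambda^2Q_b/2)\le1$ for all real $\lambda$. Let
$y=\E_bQ_b$. If $y=0$ then $V=0$. Otherwise, integrating over
$\lambda\sim N(0,1/y)$ gives $\E_b[\sqrt{y/R_b}\,e^{V^2/(2R_b)}]\le1$, and
Cauchy--Schwarz gives
\[
\E_be^{V^2/(4R_b)}\le\big(\E_b\sqrt{R_b/y}\big)^{1/2}\le2 .
\]
Apply this to the real and imaginary parts of $\hat d_b(\omega)$ and use
Cauchy--Schwarz again. We get $\E_b\exp(|\hat d_b(\omega)|^2/(8R_b))\le2$.
Hence
\[
S(\omega)=\sum_b\frac{|\hat d_b(\omega)|^2}{R_b}
\qquad\text{satisfies}\qquad \E e^{S(\omega)/8}\le2^L .
\]
The function $S$ is a nonnegative trigonometric polynomial of degree less
than $m$. By Bernstein's inequality $\|S'\|_\infty\le2\pi m\|S\|_\infty$,
its supremum is at most twice its maximum over $8m$ equally spaced points.
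Thus $\E\|S\|_\infty\le16\log(8m2^L)\le Cn/m$.

Let $H^b$ be the matrix obtained by setting the input to zero outside
segment $b$. The vector $H^bz$ has at most $2m$ nonzero entries, and
$\|H^bz\|_2^2\le\int_0^1|\hat d_b|^2|\hat z|^2$. So for $\|z\|_2\le1$,
\[
\|Hz\|_1\le\sqrt{2m}\sum_b\|H^bz\|_2
\le\sqrt{2m}\,\Big(\sum_bR_b\Big)^{1/2}\|S\|_\infty^{1/2}.
\]
Take expectations and apply Cauchy--Schwarz.
\end{proof}

Call an input \emph{smooth} if it is centered and
$h_t=G(g_t,\ldots,g_{t-\ell})$ with $\ell$ finite and $G$ bounded and
Lipschitz. Any finite stretch of a smooth input is a Lipschitz function of
$g$, with constant $\sqrt{\ell+1}\,\mathrm{Lip}(G)$. By (G1),
\begin{equation}\label{fourth}
\Big\|\sum_tc_th_t\Big\|_{L^4}\le C\|c\|_2 ,
\end{equation}
where $C$ depends only on the input.

\begin{lemma}\label{lem:smooth}
If $h$ has short memory and $\eta>0$, there is a smooth input $h'$ with
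$\Theta(h-h')\le\eta$. If $h$ is admissible, there is $c_1>0$ with
$\E|X_z|\ge c_1\|z\|_2$ for all $m$ and $z$, and $\inf_m\rho_m>0$.
\end{lemma}

\begin{proof}
Choose $l_0$ so that the terms $l>l_0$ of (\ref{hannan}) sum to at most
$\eta/2$. Choose a bounded Lipschitz function $V$ of finitely many of
$g_0,g_{-1},\ldots$ with $\|h_0-V\|_{L^2}\le\eta/(2l_0+2)$. Put
$h_0'=\sum_{l=0}^{l_0}\Pi_{-l}V$ and define $h_t'$ by shifting. Integrating
out coordinates preserves boundedness and the Lipschitz property, so $h'$
is smooth. The $\Pi_t$ are mutually orthogonal projections, so
$\Theta(h-h')\le\eta$.

Now let $h$ be admissible, $\Theta=\Theta(h)$, $\eta=c_0/(2\Theta)$ and
$\|z\|_2=1$. Put $\bar X=X_z-\E X_z$ and $X'=\sum_jz_jh_j'$. By Lemma
\ref{lem:l1}, (\ref{fourth}) and H\"older's inequality,
\[
c_0\le\E\bar X(\bar X-X')+\E\bar XX'
\le\Theta\eta+C\|\bar X\|_{L^{4/3}}
\le c_0/2+C(\Theta\,\E|\bar X|)^{1/2}.
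\]
Hence $\E|X_z|\ge\frac12\E|\bar X|\ge c_1$ for a constant $c_1>0$. Finally,
$\frac12\E|X|=\int_0^{\rho(X)}X^*\le(\rho(X)\E X^2)^{1/2}$, that is,
\begin{equation}\label{rholow}
\rho(X)\ge\frac{(\E|X|)^2}{4\E X^2}.
\end{equation}
Since $\E X_z^2\le\Theta^2+(\E|X_z|)^2$, we get
$\rho_m\ge c_1^2/(4\Theta^2+4c_1^2)$.
\end{proof}

For the next two lemmas we fix a smooth input and a number
$\gamma\in\{1/2,1/3,\ldots\}$. The letter $C$ denotes constants that depend
on the input \emph{but not on $\gamma$}. Set
\[
N=n+m-1+\ell,\qquad M=m/\gamma,\qquad A=\gamma^{-3},\qquad q=\gamma^{-2}.
\]
We assume that $n/(m\log(2m))$ exceeds a large constant depending on
$\gamma$ and the input. Thus $N\le3n$, and $N/(M\log M)$ is as large as we
need.

Read the indices in $h_t=G(g_t,\ldots,g_{t-\ell})$ modulo $N$. This does
not change the law of $H$. Now $h\in\R^N$ is a centered, $C$-Lipschitz
function of a standard Gaussian vector $g\in\R^N$. Its law is invariant
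under cyclic shifts, and (\ref{fourth}) still holds. The vector $Hz$
consists of the coordinates $1,\ldots,n$ of $\Gamma_zh$, where $\Gamma_z$
is the circulant matrix with Fourier multiplier $\hat z$. We regard $F$ as
a function on $\R^N$; it is $n^{-1/2}$-Lipschitz for the Euclidean norm.

Divide $(0,1/2)$ into intervals $I_1,\ldots,I_M$ of equal length. Let $P_j$
be the orthogonal projection of $\R^N$ onto the Fourier frequencies in
$\pm I_j$. Its rank is at most $2N/M$. Let $P_0$, of rank at most $2$,
project onto the remaining frequencies. By (\ref{fourth}) and (G1),
\begin{equation}\label{B}
B=\sqrt{M/N}\max_{1\le j\le M}\|P_jh\|_2
\qquad\text{satisfies}\qquad
\E B\le C+C\sqrt{M\log M/N}\le C .
\end{equation}
For $a\in\mathbb C^M$, let $D_a$ be the real circulant matrix whose
multiplier is $\sqrt M a_j$ on $I_j$, its conjugate on $-I_j$, and zero at
$0$ and $1/2$. Then
\begin{equation}\label{Da}
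\|D_ah\|_2\le B\sqrt N\|a\|_2,\qquad
\|D_a\|_{\mathrm{op}}\le\sqrt M\|a\|_\infty,\qquad
\|(D_ah)_i\|_{L^4}\le C\|a\|_2 .
\end{equation}
The last bound follows from (\ref{fourth}), because each row of $D_a$ has
squared norm $\frac MN\sum_j|a_j|^2\operatorname{rank}P_j\le2\|a\|_2^2$.

To each $z$ with $\|z\|_2\le1$ we attach a vector $a=a(z)$ in three steps.
\begin{enumerate}
\item Let $\sqrt M a_j$ be the average of $\hat z$ over $I_j$. Parseval's
identity gives $\|a\|_2\le1$.
\item Round real and imaginary parts toward zero to multiples of $M^{-2}$.
\item Rank the entries from $1$ to $M$ by decreasing modulus, breaking ties
by index. Let shell $l\ge0$ consist of the ranks in $[A^l,A^{l+1})$. For
some $r\in\{0,\ldots,q-1\}$, the shells with $l\equiv r\pmod q$ have total
squared norm at most $1/q$. Take the least such $r$ and set these entries
to zero.
\end{enumerate}
The surviving ranks form maximal integer intervals $[u_k,v_k)$,
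$k=1,\ldots,\kappa$. They depend on $z$ only through $r$, and
\begin{equation}\label{gaps}
v_k\le A^qu_k,\qquad u_{k+1}=Av_k,\qquad \kappa\le1+\log_2M .
\end{equation}
Let $a^k$ be the part of $a$ with ranks in $[u_k,v_k)$. The $a^k$ have
disjoint supports and sum to $a$. We call $(r,a^1,\ldots,a^\kappa)$ a
\emph{code}, and denote it also by $a$. There are finitely many codes.

\begin{lemma}\label{lem:code}
The codes have the following properties.
\begin{enumerate}
\item[(a)] $\E\sup_{\|z\|_2\le1}\|\Gamma_zh-D_{a(z)}h\|_2\le C\gamma\sqrt n$.
\item[(b)] $\sum_k(\|a^k\|_2^2+u_k\|a^k\|_\infty^2)\le3$.
\item[(c)] For given $r$, the tuple $(a^1,\ldots,a^k)$ has at most
$M^{9v_k}$ possible values.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) After the first step,
\[
\sum_j\sup_{I_j}|\hat z-\sqrt Ma_j|^2
\le\sum_j\Big(\int_{I_j}|\hat z'|\Big)^2
\le\frac1{2M}\int_0^{1/2}|\hat z'|^2\le\frac{\pi^2m^2}{M}.
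\]
So at that stage
$\|\Gamma_zh-D_ah\|_2\le\pi\gamma B\sqrt N+\sqrt m\|P_0h\|_2$. Each of the
other two steps moves $a$ by at most $\gamma$ in Euclidean norm. Now use
(\ref{B}), (\ref{Da}), $\E\|P_0h\|_2\le C$ and $m\le\gamma^2n$.

(b) Put $u_0=0$. Before the third step, the $u_k-u_{k-1}\ge u_k/2$ entries
with ranks in $(u_{k-1},u_k]$ have modulus at least $\|a^k\|_\infty$. Hence
$\sum_ku_k\|a^k\|_\infty^2\le2$. Also $\sum_k\|a^k\|_2^2\le1$.

(c) List the position and value of the entries of rank less than $v_k$, in
order. Each has at most $M(2M^2+1)^2\le M^9$ possibilities.
\end{proof}

We next sort the codes into a small number of types. Let $\sigma_k^2$ be
the least positive multiple of $1/\kappa$ that is at least
$\|a^k\|_2^2+u_k\|a^k\|_\infty^2$. Then
\begin{equation}\label{sigma}
\sum_k\sigma_k^2\le4 ,
\end{equation}
so for given $r$ there are at most $\binom{4\kappa}{\kappa}\le16^\kappa$
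sequences $(\sigma_k)$. For a fixed code, the law of
$(D_{a^k}h)_i/\sigma_k$ does not depend on $i$. It is centered and has
fourth moment at most $C$. The set of all centered laws on $\R$ with this
moment bound is compact for $W_2$. Fix a finite $\gamma$-net $\mathcal N$
in this set, not depending on $m$ or $n$, and choose $\pi_k\in\mathcal N$
within $\gamma$ of the law of $(D_{a^k}h)_i/\sigma_k$. The \emph{type} of
the code is $(r,(\sigma_k),(\pi_k))$. By (\ref{gaps}),
\begin{equation}\label{types}
\log(\text{number of types})\le C_\gamma\log M ,
\end{equation}
where $C_\gamma$ depends only on $\gamma$ and the input.

\begin{lemma}\label{lem:couple}
For each type there is a number $\Lambda$ with the following property. If
$a$ is any measurable function of $g$ with values in the codes of this
type, then $|\E F(D_ah)-\Lambda|\le C\gamma$.
\end{lemma}

\begin{proof}
Since the type is fixed, $\kappa,u_k,v_k,\sigma_k,\pi_k$ are deterministic.
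Let $\mathcal V_k$ be the sum of the ranges of the $P_j$ with $j$ in the
support of $a^k$. This subspace is determined by $a^k$, contains the range
of $D_{a^k}$, and has dimension at most $2(v_k-u_k)N/M$. For every outcome,
the $\mathcal V_k$ are mutually orthogonal.

\emph{Step 1: construction of a martingale.} We define random vectors
$U^k\in\mathcal V_k$ with finitely many values, by induction on $k$. Put
\[
Y_k=(a^1,\ldots,a^k,U^1,\ldots,U^{k-1}),
\]
and let $e^{J_k}$ be the number of its values. By (\ref{resample}) there is
a vector $h^k$ with the law of $h$, independent of $Y_k$, such that
$\E\|h-h^k\|_2^2\le CJ_k$. Put $V^k=D_{a^k}h^k$. Conditionally on $Y_k$,
this vector is centered, and the law of each $V_i^k/\sigma_k$ is within
$\gamma$ of $\pi_k$ in $W_2$. By (\ref{Da}),
$\E[\|V^k\|_2^4\,|\,Y_k]\le C\sigma_k^4N^2$.

In the ball of radius $\sigma_k\sqrt N/\gamma$ of $\mathcal V_k$, take a
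$\gamma\sigma_k\sqrt N$-net that contains $0$, depends only on $a^k$, and
has at most $(3/\gamma^2)^{\dim\mathcal V_k}$ points. Let $\tilde V^k$ be
the net point nearest to $V^k$, and put
$U^k=\tilde V^k-\E[\tilde V^k|Y_k]$. If $V^k$ lies outside the ball, the
rounding error is at most $\|V^k\|_2$. The fourth moment bound therefore
gives $\E\|\tilde V^k-V^k\|_2^2\le C\gamma^2\sigma_k^2N$. The vector
$U^k-V^k$ is $\tilde V^k-V^k$ minus its conditional mean, so
\begin{equation}\label{round}
\E[U^k|Y_k]=0,\qquad \E\|U^k-V^k\|_2^2\le C\gamma^2\sigma_k^2N .
\end{equation}

\emph{Step 2: the martingale approximates $D_ah$.} For each value of $Y_l$,
the vector $U^l$ has at most $(3/\gamma^2)^{\dim\mathcal V_l}$ values.
Because of the gaps in (\ref{gaps}),
$\sum_{l<k}\dim\mathcal V_l\le2u_kN/(AM)$. With Lemma \ref{lem:code}(c)
this gives
\[
J_k\le9A^qu_k\log M+2\gamma^3\log(3/\gamma^2)\,\frac{u_kN}{M}
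\le C\gamma^2\,\frac{u_kN}{M},
\]
provided $N/(M\log M)\ge A^q/\gamma^2$. Every code of our type satisfies
$\|D_{a^k}\|_{\mathrm{op}}^2\le M\sigma_k^2/u_k$. Hence
\[
\E\|D_{a^k}h-V^k\|_2^2\le\frac{M\sigma_k^2}{u_k}\,\E\|h-h^k\|_2^2
\le C\gamma^2\sigma_k^2N .
\]
The errors $D_{a^k}h-U^k$ lie in the orthogonal subspaces $\mathcal V_k$,
so their squared norms add. By (\ref{round}) and (\ref{sigma}),
\begin{equation}\label{approx}
\E\Big\|D_ah-\sum_kU^k\Big\|_2^2\le C\gamma^2N .
\end{equation}

\emph{Step 3: the law of one coordinate.} Fix $i$. Let
$\theta_1,\ldots,\theta_\kappa$ be independent uniform variables,
independent of everything above. Construct $\zeta_k$ as a function of
$(Y_k,U_i^k,\theta_k)$ so that, conditionally on $Y_k$, the variable
$\zeta_k/\sigma_k$ has law $\pi_k$ and the pair $(U_i^k,\zeta_k)$ is an
optimal $W_2$ coupling. The triangle inequality for $W_2$ gives
\[
\E(U_i^k-\zeta_k)^2\le2\E(U_i^k-V_i^k)^2+2\gamma^2\sigma_k^2 .
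\]
Let $\mathcal G_k=\sigma(Y_k,\theta_1,\ldots,\theta_{k-1})$. For $l<k$,
both $U_i^l$ and $\zeta_l$ are $\mathcal G_k$-measurable. Given
$\mathcal G_k$, the variable $U_i^k$ is centered, and $\zeta_k/\sigma_k$
has the deterministic centered law $\pi_k$. So the $\zeta_k$ are
independent, and the $U_i^k-\zeta_k$ are martingale differences. Let $\nu$
be the law of $\sum_k\zeta_k$, which depends only on the type. We obtain
\[
W_2^2\Big(\operatorname{law}\Big(\sum_kU_i^k\Big),\nu\Big)
\le\sum_k\E(U_i^k-\zeta_k)^2
\le2\sum_k\E(U_i^k-V_i^k)^2+8\gamma^2 .
\]
By (\ref{round}), the average of the right side over $1\le i\le n$ is at
most $C\gamma^2$. Put $\Lambda=\frac1n\sum_i\int f_i\,d\nu$. Then
$|\E F(\sum_kU^k)-\Lambda|\le C\gamma$, and (\ref{approx}) completes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ulln}]
First let the input be smooth. For each type and each sign, consider the
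random variable
\[
\max_{a\text{ of this type}}\pm\big(F(D_ah)-\E F(D_ah)\big),
\]
where the inner expectation is taken with $a$ fixed. Apply Lemma
\ref{lem:couple} to each constant code, and to the random code that
maximizes $\pm F(D_ah)$. This shows that the variable has mean at most
$C\gamma$. By (\ref{Da}) it is a $C\sqrt{M/n}$-Lipschitz function of $g$.
So (G1) and (\ref{types}) give
\[
\E\max_{\text{all codes }a}|F(D_ah)-\E F(D_ah)|
\le C\gamma+C\sqrt{\frac{M(1+C_\gamma\log M)}{n}}\le C\gamma .
\]
Lemma \ref{lem:code}(a) transfers this bound to all $z$ in the unit ball.
Since $C$ does not depend on $\gamma$, the theorem follows for smooth
inputs.

In general, take $h'$ from Lemma \ref{lem:smooth}. By Lemma \ref{lem:l1}
applied to $h-h'$, replacing $h$ by $h'$ changes the expectation in the
theorem by at most an absolute constant times $\eta$. Choose $\eta$ to make
this at most $\delta/2$, and apply the smooth case to $h'$ with $\delta/2$.
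\end{proof}

Write $\overline K=\{1,\ldots,n\}\setminus K$. The last lemma verifies the
usual condition for $\ell_1$ decoding \cite{DMT,XBC}, with a margin.

\begin{lemma}\label{lem:margin}
Under the hypotheses of Theorem \ref{thm:main}, and with the probabilities
stated there, both of the following hold. For all $z\in\R^m$ and all $K$
with $|K|\le(\rho_m-\epsilon)n$,
\begin{equation}\label{margin}
\|(Hz)_{\overline K}\|_1-\|(Hz)_K\|_1\ge\tfrac12c_1\epsilon n\|z\|_2 .
\end{equation}
For some $z$ and some $K$ with $|K|\le(\rho_m+\epsilon)n$, the left side of
(\ref{margin}) is negative.
\end{lemma}

\begin{proof}
Let $\mu_z$ be the empirical law of the entries of $Hz$, and put
\[
Z=\sup_{\|z\|_2\le1}W_1(\mu_z,\operatorname{law}(X_z)).
\]
We claim that $\E Z\to0$ as $n/(m\log(2m))\to\infty$. Subtracting the mean
of the input translates both laws equally, so for this claim we may assume
that the input is centered. The distance $W_1$ is the supremum of the
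differences of integrals of $1$-Lipschitz functions $f$ with $f(0)=0$. Let
$f_R$ agree with $f$ on $[-R,R]$ and be continued constantly on both sides.
Then $|f-f_R|\le p_R$, where $p_R(x)=(|x|-R)_+$, and
$\E p_R(X_z)\le\Theta^2/R$. The functions $f_R$ have a finite $1/R$-net in
the uniform norm. Apply Theorem \ref{thm:ulln} to the members of this net
and to $p_R$. This gives $\limsup\E Z\le(2+2\Theta^2)/R$ for every $R$,
which proves the claim.

Choose the constant in Theorem \ref{thm:main} so that
$\E Z\le c_1\epsilon^2/4$ and $n\ge4/\epsilon$. By Markov's inequality,
$Z\le c_1\epsilon/4$ with probability at least $1-\epsilon$. We work on
this event.

Since $\int|X^*-Y^*|=W_1(\operatorname{law}|X|,\operatorname{law}|Y|)$, the
functional $\Delta_\beta$ is $1$-Lipschitz for $W_1$. Also
\[
n\,\Delta_{k/n}(\mu_z)=\min_{|K|=k}
\big(\|(Hz)_{\overline K}\|_1-\|(Hz)_K\|_1\big).
\]
Compare the convex function $\beta\mapsto\Delta_\beta(X)$ with the line
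through its values at $\rho(X)$ and $1$. This gives
$\Delta_\beta(X)\ge(\rho(X)-\beta)\E|X|$ for $\beta\le\rho(X)$, and the
reverse inequality for $\beta\ge\rho(X)$. So if $\|z\|_2=1$ and
$k/n\le\rho_m-\epsilon$, then $\Delta_{k/n}(\mu_z)\ge c_1\epsilon-Z$, which
proves (\ref{margin}). Next take a unit vector $z$ with
$\rho(X_z)\le\rho_m+\epsilon/4$, and $k=\lfloor(\rho_m+\epsilon)n\rfloor$.
Then $k/n\ge\rho(X_z)+\epsilon/2$, so
$\Delta_{k/n}(\mu_z)\le-c_1\epsilon/2+Z<0$.

It remains to prove the exponential bounds. As a function of the $n+m-1$
input values, $Z$ satisfies
\[
|Z(h)-Z(\tilde h)|\le\frac{\sqrt m}{n}\|h-\tilde h\|_1
\le\sqrt{\frac{2m}{n}}\,\|h-\tilde h\|_2 .
\]
For a Gaussian input the covariance matrix has norm at most $\Theta^2$, so
(G1) gives $\E e^{\lambda(Z-\E Z)}\le e^{C\lambda^2m/n}$. For an i.i.d.\
input, the increments of the Doob martingale of $Z$ are bounded in modulus
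by $\frac{\sqrt m}{n}(|h_t|+\E|h_0|)$. An exponential moment then gives the
same bound for $0\le\lambda\le cn/\sqrt m$. In both cases take $\lambda$ to
be a small constant times $\epsilon n/m$. Since $\E Z\le c_1\epsilon/8$, we
get $\Prob(Z>c_1\epsilon/4)\le e^{-c\epsilon^2n/m}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:smooth} gives $\inf_m\rho_m>0$. If $K$ is the support of
$\e$, then
\[
\|\y-H(\x+z)\|_1-\|\y-H\x\|_1\ge\|(Hz)_{\overline K}\|_1-\|(Hz)_K\|_1 ,
\]
so (\ref{margin}) gives (i). For (ii), take $z$ and $K$ from the second
part of Lemma \ref{lem:margin}, and let $\e$ equal $Hz$ on $K$ and zero
elsewhere. Then $\x+z$ has a smaller objective value than $\x$.
\end{proof}

\section{With Outliers and Observation Noise}\label{sec:noise}

We return to the full model (\ref{model}). Below the threshold, recovery is
stable under arbitrary noise. If the errors are independent of the input,
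any fraction of outliers below one can be tolerated. The latter statement
extends \cite[Theorem 3.1]{XBC} from white Gaussian input and fixed $m$,
and its proof uses the convexity argument of that paper.

\begin{theorem}\label{thm:noise}
Let the input be admissible and let $\hat\x$ be any solution of (\ref{lad}).
\begin{enumerate}
\item[(a)] For $n$ as in Theorem \ref{thm:main}, and with the probabilities
stated there, all $\x$, all $\w$ and all $\e$ with
$\|\e\|_0\le(\rho_m-\epsilon)n$ satisfy
\[
\|\hat\x-\x\|_2\le\frac{4}{c_1\epsilon}\cdot\frac{\|\w\|_1}{n}.
\]
\item[(b)] Suppose the input is centered and independent of $\e+\w$.
Suppose that for each $t>0$ there is $\alpha(t)>0$ such that, with
probability tending to one, at least $\alpha(t)n$ entries of $\e+\w$ lie in
$[-t,t]$. If $n/(m\log(2m))\to\infty$, then $\|\hat\x-\x\|_2\to0$ in
probability.
\end{enumerate}
\end{theorem}

\begin{proof}
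(a) Let $z=\x-\hat\x$ and let $K$ be the support of $\e$. Optimality gives
\[
0\ge\|Hz+\e+\w\|_1-\|\e+\w\|_1
\ge\|(Hz)_{\overline K}\|_1-\|(Hz)_K\|_1-2\|\w\|_1 .
\]
Now apply (\ref{margin}).

(b) Condition on $l=\e+\w$ and put $f_i(u)=|l_i+u|-|l_i|$. Fix $0<t\le1$
and let $\|z\|_2=t$. Jensen's inequality gives $\E f_i(X_z)\ge0$ for all
$i$. If $|l_i|\le c_1t/4$, then $\E f_i(X_z)\ge\E|X_z|-2|l_i|\ge c_1t/2$.
So, with probability tending to one over $l$, we have
$\E F(Hz)\ge\alpha(c_1t/4)c_1t/2$ on the sphere of radius $t$. Theorem
\ref{thm:ulln} is uniform in the $f_i$, so with probability tending to one
$F(Hz)>0$ on the whole sphere. The function $z\mapsto F(Hz)$ is convex and
vanishes at $0$, so it is then positive outside the sphere as well. Since
$\x-\hat\x$ minimizes it, $\|\x-\hat\x\|_2<t$.
\end{proof}

\section{Numerical Evaluations}\label{sec:num}

For several inputs the threshold has a closed form that does not depend on
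$m$. For comparison, the guarantee of \cite{XBC} for white Gaussian input
is below $0.112$ at $m=5$ and below $0.011$ at $m=50$. Let $\Phi$ be the
standard normal distribution function.

\begin{proposition}\label{prop:values}
The following hold for every $m$.
\begin{enumerate}
\item[(a)] For a centered admissible Gaussian input,
$\rho_m=\rho^*=2(1-\Phi(\sqrt{2\log2}))=0.2390\ldots$
\item[(b)] For an i.i.d.\ input with a symmetric log-concave density,
$\rho_m\ge\beta_0=0.1866\ldots$, where $\beta_0\in(0,1)$ solves
$\beta_0(1+\log(1/\beta_0))=1/2$. Equality holds for the Laplace density.
\item[(c)] Let $h_t=b_t\xi_t$, where the $\xi_t$ are i.i.d.\ $N(0,1)$ and
$(b_t)$ is an independent $\{0,1\}$-valued process of the form
(\ref{shift}) with mean $p>0$. Then the input is admissible and
$\rho_m=p\rho^*$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Each $X_z$ is a multiple of a standard normal variable $\xi$, and
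$\E[|\xi|;|\xi|>s]=e^{-s^2/2}\E|\xi|$.

For the other parts we use
$\int_0^\beta X^*=\inf_{s\ge0}\{\beta s+\E(|X|-s)_+\}$. It shows that
$\rho(X)\ge\rho(Y)$ whenever $\E|X|=\E|Y|$ and
$\E(|X|-s)_+\le\E(|Y|-s)_+$ for all $s\ge0$.

(b) We use the classical comparison with the exponential law. The variable
$X_z$ is symmetric and log-concave, so $S(s)=\Prob(|X_z|>s)$ is log-concave
on $[0,\infty)$ and $S(s+u)\le S(s)S(u)$. Hence $\psi(s)=\int_s^\infty S$
satisfies $\psi\le-\psi(0)\psi'$, and
$\psi(s)\le\psi(0)e^{-s/\psi(0)}$. The right side is $\E(|Y|-s)_+$ for the
Laplace variable $Y$ with $\E|Y|=\E|X_z|$. Since $Y^*(s)$ is a multiple of
$\log(1/s)$, we have $\rho(Y)=\beta_0$. For Laplace input, a coordinate
vector $z$ gives equality.

(c) The input is a nonzero martingale difference sequence, so it is
admissible. For a unit vector $z$, $X_z$ has the law of $\sigma\xi$, where
$\sigma=(\sum_jz_j^2b_j)^{1/2}\in[0,1]$ is independent of $\xi$. Note that
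$\E\sigma\ge\E\sigma^2=p$. By convexity,
$\E(\sigma|\xi|-s)_+\le\E\sigma\cdot\E(|\xi|-s)_+$. Comparing with
$Y=b\xi$, where $b$ is an independent Bernoulli variable of mean
$\E\sigma$, gives $\rho(X_z)\ge\rho^*\E\sigma\ge p\rho^*$. A coordinate
vector gives equality.
\end{proof}

Two simple examples show that Theorem \ref{thm:main} does not hold with a
record length of smaller order, and that short memory cannot be replaced by
a condition on the spectrum.

\begin{proposition}\label{prop:limits}
Let $m\to\infty$ and fix $0<\beta<1$. In both cases below, with probability
tending to one, some pattern of at most $\beta n$ outliers defeats
(\ref{lad}).
\begin{enumerate}
\item[(a)] The input is i.i.d.\ $N(0,1)$, $n/m\to\infty$ and $n=o(m\log m)$.
\item[(b)] $n=m^d$ for a given integer $d\ge2$, and the input is a suitable
stationary uncorrelated sequence, depending only on $d$, with
$\inf_m\rho_m>0$.
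\end{enumerate}
\end{proposition}

\begin{proof}
Consider a burst $\cos(2\pi\omega t+\phi)$ on $T\ge2m$ consecutive times of
the record, with $|\sin2\pi\omega|\ge m^{-1/2}$. Let
$z_j=m^{-1/2}\cos(2\pi\omega j)$. On each row $i$ lying inside the burst,
the burst contributes $\frac12\sqrt m\cos(2\pi\omega(i-m)+\phi)+O(1)$ to
$Hz$. So its contribution has $\ell_1$ norm at least $cT\sqrt m$ and is
supported on a set $K$ of at most $T+m$ rows. If the rest of the input
contributes a smaller $\ell_1$ norm, then
$\|(Hz)_K\|_1>\|(Hz)_{\overline K}\|_1$, and (\ref{lad}) is defeated.

(a) Let $T=\lfloor\beta n/2\rfloor$. The bursts
$s_\omega(t)=\sqrt{2/T}\cos(2\pi\omega t)$, $1\le t\le T$, with
$\omega\in T^{-1}\mathbb Z\cap[1/8,3/8]$, are orthonormal, and for large
$m$ their number $J$ is at least $m$. Let $\lambda^2=\frac12\log m$ and let
$\omega$ be uniform and independent of $h$. The $\chi^2$-divergence of the
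law of $h+\lambda s_\omega$ from that of $h$ is $(e^{\lambda^2}-1)/J\to0$.
So it suffices to treat the input $h+\lambda s_\omega$. The burst
contributes at least $c\lambda\sqrt{Tm}$, which is of larger order than
$n$, while the contribution of $h$ has mean at most $n$.

(b) Choose $\alpha>1$ with $d/\alpha>d-1/2$. Partition time by a stationary
renewal process whose interval lengths exceed $s$ with probability
asymptotic to $s^{-\alpha}$. On each interval place a burst with
independent uniform $\omega\in[0,1]$ and $\phi\in[0,2\pi]$, and add
independent white $N(0,1)$ noise. The result is stationary and
uncorrelated, with variance $3/2$. For unit $z$, Jensen's inequality gives
$\E|X_z|\ge\sqrt{2/\pi}$, so $\rho_m\ge1/(3\pi)$ by (\ref{rholow}). The
number of complete intervals in the record is of order $n$, so the longest
has length $T$ of order $n^{1/\alpha}$ in probability. Thus $m\ll T\ll n$
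and $T\sqrt m\gg n$, and its frequency satisfies
$|\sin2\pi\omega|\ge m^{-1/2}$ with probability tending to one. Given the
renewal times and this burst, the rest of the input is centered and
uncorrelated, so its contribution has mean $O(n)$.
\end{proof}

Two questions remain open. Our proof does not give a useful dependence of
the constant in Theorem \ref{thm:main} on $\epsilon$, and it would be
valuable to have one under quantitative moment and memory assumptions. We
also do not know whether $O(m\log m)$ outputs suffice to reach $\rho_m$ for
inputs with finite mean and infinite variance.

\end{document}
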